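# Exact eigenvalue distributions of real Gaussian sample covariance matrices with possibly multiple bulk components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the individual eigenvalues of the sample covariance matrix of $n$ real Gaussian observations in dimension $p$. The numbers $n,p$ and the positive definite population covariance are arbitrary, so any number of spikes and bulk components is allowed. We prove that the number of sample eigenvalues above a given level is distributed as a sum of independent Bernoulli variables, whose parameters interlace when a spike is added. Hence each sample eigenvalue, taken by itself, has the law of an order statistic of independent random variables. We also express the generating function of this number as one Pfaffian of explicit single and double integrals, which gives the exact distribution of every eigenvalue. For even $n$ we deduce a real counterpart of the Fredholm determinant formula of Baik, Ben Arous and Péché.

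## 1. Introduction

Much of high dimensional inference rests on the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of a sample covariance matrix. In Johnstone's spiked model [20], the population covariance $\Sigma$ is a low rank perturbation of the identity, and the largest few eigenvalues carry the information. Ding [8] lets the spectrum have several bulk components, each with its own spikes. An outlier may then lie between two components and have an index of order $p$. In [8] such outliers are located, and their distribution is left for later work. The underlying question is to find the law of $\mu_j$ for arbitrary $j$ and $\Sigma$.

Several asymptotic answers are known. A fixed spectral gap divides the sample eigenvalues exactly as it divides the population eigenvalues [2]. Local laws hold under regularity conditions [23], and Tracy–Widom fluctuations appear at every regular edge [10, 16, 24].

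For *complex* Gaussian data there is also an exact theory. The eigenvalues form a determinantal process, and the resulting formula of [3] is the starting point of [9, 16]. For *real* data, the joint density contains an integral over the orthogonal group that has no known closed form [19]. See [4] for a discussion of this obstacle. Exact results have been obtained for $\Sigma=I$ [6, 13], for one spike [25], and, with general $\Sigma$, for the two extreme eigenvalues and the mean density [17, 26, 28, 29, 30].

In the present paper we treat every eigenvalue of the real Gaussian model. We work with the number $N(x)$ of sample eigenvalues above $x$, since $\mu_j>x$ exactly when $N(x)\ge j$. Our contributions, valid for all $n$, $p$ and $\Sigma>0$ unless stated otherwise, are the following.

(i). $N(x)$ is distributed as a sum of independent Bernoulli variables, and adding a spike makes their parameters interlace (Theorem 3.1). Such decompositions are usually derived from a Hermitian correlation kernel [18]. No such kernel is known here, and our proof uses a maximum principle in the population eigenvalues.

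(ii). The generating function of $N(x)$ is a single Pfaffian of order $n$ or $n+1$ (Theorem 3.3). For even $n$, its square is a Fredholm determinant with the same phase function as in the complex case (Theorem 3.4).

(iii). The same results hold for the roots of the real Gaussian two-sample problem under an arbitrary alternative, provided the second sample has size at least $p$ (Example 3.7).

(iv). We derive finite sample consequences for counting spikes. These are geometric error bounds, a monotone likelihood ratio property, and normal approximations whose error depends only on the variance of $N(x)$ (Section 4).

Our results concern one level $x$ at a time. They give the marginal law of each eigenvalue, but not joint laws. Gaussianity is used throughout.

Section 2 introduces the model, and Section 3 states the results with examples. Section 4 discusses statistical applications. Section 5 collects the tools, and Sections 6 and 7 contain the proofs.

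## 2. Deformed Marchenko–Pastur law and definition of the model

### 2.1. Deformed Marchenko–Pastur law

Let $\Sigma$ have eigenvalues $\sigma_1\ge\cdots\ge\sigma_p>0$. The edges of the bulk components of the deformed Marchenko–Pastur law are the critical values of
$$f(z)=-\frac1z+\frac1n\sum_{j=1}^p\frac1{z+\sigma_j^{-1}}$$
on the real line [8, 23]. For a level $x>0$, the phase function of the complex theory [3, 9, 16] is
$$S(z)=xz-\log z+\frac1n\sum_{j=1}^p\log(1-\sigma_jz),\qquad S'(z)=x-f(-z).\tag{2.1}$$
We impose no regularity condition on $f$. The spikes are simply counted among the $\sigma_j$.

### 2.2. Definition of the model and assumptions

Let $X$ be a $p\times n$ matrix of independent real standard Gaussian variables. Let $\mu_1\ge\cdots\ge\mu_{n\wedge p}$ be the nonzero eigenvalues of
$$\mathcal Q=n^{-1}\Sigma^{1/2}XX^{\mathrm T}\Sigma^{1/2},$$
and put $N(x)=\#\{j:\mu_j>x\}$. Then $N(x)$ is the number of positive eigenvalues of $X^{\mathrm T}\Sigma X-nxI_n$. The proofs require population eigenvalues of both signs, so we use the following more general setting.

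**Assumption 2.1.** The vector $d=(d_1,\dots,d_m)$ has nonzero real entries, and $X$ is an $m\times n$ real standard Gaussian matrix. Either $y>0$, or $y=0$ and $m\ge n$.

Under this assumption the matrix
$$Z=X^{\mathrm T}\operatorname{diag}(d)X-yI_n$$
is almost surely invertible, because its determinant is a nonzero polynomial in $X$. Let $N$ be the number of its positive eigenvalues, and put $G(\zeta)=\mathbb E\,\zeta^N$. The choice $d=(\sigma_1,\dots,\sigma_p)$, $y=nx$ gives $N(x)$.

For two vectors of length $m$, we write $d\succeq d'$ if, after decreasing rearrangement,
$$d_1\ge d_1'\ge d_2\ge d_2'\ge\cdots\ge d_m\ge d_m'.\tag{2.2}$$
This holds for the spectra of two symmetric matrices whose difference is positive semidefinite of rank one.

## 3. Main results and examples

### 3.1. Main results

We begin with the structure of the law of $N$.

**Theorem 3.1.** *Suppose Assumption 2.1 holds. There are unique numbers $1\ge\theta_1\ge\cdots\ge\theta_n\ge0$ such that*
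$$G(\zeta)=\prod_{j=1}^n(1-\theta_j+\theta_j\zeta).\tag{3.1}$$
*If $d\succeq d'$, and $\theta_j'$ are the numbers associated with $d'$ and the same $n,y$, then*
$$\theta_1\ge\theta_1'\ge\theta_2\ge\cdots\ge\theta_n\ge\theta_n'.\tag{3.2}$$

**Corollary 3.2.** *For all $n,p$ and $\Sigma>0$ there are independent positive random variables $\eta_1,\dots,\eta_{n\wedge p}$ such that, for each $j$, the eigenvalue $\mu_j$ has the same law as the $j$th largest of them. They satisfy $\mathbb P(\eta_j>x)=\theta_j(x)$, the $j$th parameter of $N(x)$. If $\widetilde\Sigma-\Sigma$ is positive semidefinite of rank $r$, then*
$$\theta_j(x)\le\widetilde\theta_j(x)\le\theta_{j-r}(x),\tag{3.3}$$
*with the convention $\theta_j=1$ for $j\le0$.*

Next we compute $G$. Fix $0<\gamma<1/\max_j|d_j|$. Let $\Gamma_\pm$ be the contours $t\mapsto\pm\gamma+|t|/2+\mathrm it$, $t\in\mathbb R$, oriented upwards. We write $z\prec z'$ if $\operatorname{Im}z<\operatorname{Im}z'$. Using principal branches, put
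$$\phi(z)=e^{-yz/2}\prod_{j=1}^m(1-d_jz)^{-1/2},\qquad 
\psi^\pm(z)=\frac{\phi(z)}{(\pm z)^{(n+1)/2}}\,(1,z,\dots,z^{n-1})^{\mathrm T}.$$
For column vectors, let $a\wedge b=ab^{\mathrm T}-ba^{\mathrm T}$. Define two vectors and two skew-symmetric matrices by
$$v^\pm=\int_{\Gamma_\pm}\psi^\pm(z)\frac{dz}{2\pi\mathrm i},\qquad
B^\pm=-\mathrm i\iint_{z\prec z'\text{ on }\Gamma_\pm}\psi^\pm(z)\wedge\psi^\pm(z')\frac{dz}{2\pi\mathrm i}\frac{dz'}{2\pi\mathrm i}.$$
These integrals converge absolutely. Finally, set
$$c_n=\pi^{(n-1)/2}\,\Gamma\Big(\frac{n+1}2\Big),\qquad \epsilon_n=(-1)^{\lfloor n/2\rfloor}.$$

**Theorem 3.3.** *Suppose Assumption 2.1 holds. If $n$ is even, then*
$$G(\zeta)=c_n\operatorname{Pf}\big(B^--\epsilon_n\zeta\,v^-\wedge v^++\zeta^2B^+\big).\tag{3.4}$$
*If $n$ is odd, then, with $u=\epsilon_nv^-+\zeta v^+$,*
$$G(\zeta)=c_n\operatorname{Pf}\begin{pmatrix}B^--\zeta^2B^+&u\\-u^{\mathrm T}&0\end{pmatrix}.\tag{3.5}$$
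*In particular, for $d=(\sigma_1,\dots,\sigma_p)$ and $y=nx$, the probability $\mathbb P(\mu_j\le x)$ is the sum of the coefficients of $1,\zeta,\dots,\zeta^{j-1}$.*

For even $n$ there is a form of the result in which $n$ is only a parameter. Let $w(z)=(\pm z)^{(n-1)/2}\phi(z)$ on $\Gamma_\pm$. On $\Gamma_-\cup\Gamma_+$ define
$$K(z,z')=\frac\pi2(z-z')\,w(z)w(z')\oint\frac{\beta^{1-n}\phi(\beta)^{-2}}{(z-\beta)^2(z'-\beta)^2}\frac{d\beta}{2\pi\mathrm i},\tag{3.6}$$
where $\beta$ runs counterclockwise over a small circle around $0$. Let $J_\zeta$ be the antisymmetric kernel given by
$$J_\zeta(z,z')=\begin{cases}\mathrm i(1-\zeta^2),&z\prec z'\text{ on }\Gamma_+,\\ \epsilon_n(1-\zeta),&z\in\Gamma_-,\ z'\in\Gamma_+,\\0,&z,z'\in\Gamma_-.\end{cases}$$
Both kernels act with respect to $dz/(2\pi\mathrm i)$.

**Theorem 3.4.** *Suppose Assumption 2.1 holds and $n$ is even. Then $KJ_\zeta$ has finite rank on $L^1(\Gamma_-\cup\Gamma_+)$, and*
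$$G(\zeta)^2=\det(I+KJ_\zeta).$$
*In particular, $\mathbb P(\mu_1\le x)=\sqrt{\det(I+KJ_0)}$ for the matrix $\mathcal Q$.*

For $\mathcal Q$ we have $w(z)=z^{-1/2}e^{-nS(z)/2}$ on $\Gamma_+$, and the numerator in the integral (3.6) is $\beta e^{nS(\beta)}$. By (2.1), the saddle points of the phase are the solutions of $f(-z)=x$, as for complex data. We do not carry out the asymptotic analysis in this paper.

We now compare these results with the closest earlier work. Wirtz, Kieburg and Guhr [30] use a Fourier transform to map the real correlated Wishart model to an invariant matrix model, and apply it to the extreme eigenvalues. The case $\zeta=0$ of Theorem 3.3 is of this type and needs only the Laplace transform of the positive definite cone. Wirtz and Guhr [29] obtain a Pfaffian for the smallest eigenvalue when $n-p$ is positive and odd.

An interior eigenvalue corresponds to a nonconvex cone of indefinite matrices. Fourier analysis on these cones is classical [11, Chapter XVI], and the idea of covering them by a family of convex cones appears in [15]. We use a representation that is regular at the exponent we need and whose normalization does not depend on the signature. This is what produces a single Pfaffian.

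Bernoulli decompositions are known for Hermitian determinantal processes [12, 18] and for some Pfaffian processes of symplectic type [21]. We are not aware of an earlier proof of Theorem 3.1, even for $\Sigma=I$.

### 3.2. Examples

**Example 3.5 (Two observations).** Let $n=2$ and $Y=Z_{11}$, and write $Y_\pm^a=|Y|^a\mathbf 1(\pm Y>0)$. Then (3.4) gives
$$\mathbb P(N=1)=\mathbb EY_+^{-1/2}\,\mathbb EY_-^{1/2}+\mathbb EY_+^{1/2}\,\mathbb EY_-^{-1/2}.$$
For $m=1$ and $d_1=1$, the right side equals $\frac y4e^{-y/2}(I_0K_1+I_1K_0)(\frac y4)$ in terms of modified Bessel functions. By the Wronskian identity this is $e^{-y/2}=\mathbb P(\chi_2^2>y)$, as it should be.

**Example 3.6 (Spiked model with variance clusters).** Consider the example of [8] with $n=2p$ and population eigenvalues $35,18,4,1$ of multiplicities $1,\frac p2-1,1,\frac p2-1$. The outlier between the two bulk components is $\mu_{p/2+1}$. Its distribution function is the sum of the coefficients of $1,\dots,\zeta^{p/2}$ in (3.4), with
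$$\phi(z)=e^{-px z}(1-35z)^{-1/2}(1-18z)^{-(p-2)/4}(1-4z)^{-1/2}(1-z)^{-(p-2)/4}.$$

**Example 3.7 (Two samples).** Let $\mathcal Q_1,\mathcal Q_2$ be independent real Gaussian sample covariance matrices, with populations $\Sigma_1,\Sigma_2>0$ and sample sizes $n$ and $n_2\ge p$. Let $\Sigma$ be the diagonal matrix of the eigenvalues $\sigma_j$ of $\Sigma_2^{-1}\Sigma_1$. By orthogonal invariance, the nonzero eigenvalues of $\mathcal Q_2^{-1}\mathcal Q_1$ are distributed as those of
$$\frac{n_2}n\,X^{\mathrm T}W_1^{-1/2}\Sigma W_1^{-1/2}X,$$
where $W_1$ is an independent $p\times p$ standard Wishart matrix with $n_2$ degrees of freedom.

Now $W_1^{-1/2}X$ has the same law as $XW_2^{-1/2}$, where $W_2$ is an independent $n\times n$ standard Wishart matrix with $n+n_2-p$ degrees of freedom [7]. Indeed, both have density proportional to $\det(I+TT^{\mathrm T})^{-(n+n_2)/2}$. Hence the number of roots above $x$ has the law of $N$ with $y=0$ and
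$$d=(\sigma_1,\dots,\sigma_p,\underbrace{-nx/n_2,\dots,-nx/n_2}_{n+n_2-p}).$$
Theorem 3.3 therefore gives the exact power of Roy's largest root test of $\Sigma_1=\Sigma_2$ against every alternative.

**Example 3.8 (Deformed GOE).** Fix $p$ and a real symmetric matrix $A$, and take $\Sigma=I+A/\sqrt n$. As $n\to\infty$, the matrix $\sqrt n(\mathcal Q-I)$ converges in law to $A$ plus a GOE matrix. Laws of sums of $p$ independent Bernoulli variables form a closed set. So the number of eigenvalues of a deformed GOE matrix above any given level also has such a law.

## 4. Some remarks on statistical applications

### 4.1. Estimation of the number of spikes

To count the outliers of a bulk component, one can place a threshold $x$ slightly above its upper edge. Let $k$ be the value of $N(x)$ that gives the correct answer. The next result shows that the probability of one false detection controls that of several.

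**Corollary 4.1.** *Let $n,p$, $\Sigma>0$ and $x>0$ be arbitrary.*

*(i). The sequences $\mathbb P(N(x)=j)$ and $\mathbb P(N(x)\ge j)$ are log-concave. Hence, for $0\le k\le n\wedge p$ and $s\ge1$,*
$$\mathbb P(N(x)\ge k+s)\le\alpha^s,\qquad\alpha=\mathbb P\big(N(x)>k\mid N(x)\ge k\big).$$

*(ii). If $\widetilde\Sigma\ge\Sigma$, then $\mathbb P_{\widetilde\Sigma}(N(x)=j)/\mathbb P_\Sigma(N(x)=j)$ is nondecreasing for $0\le j\le n\wedge p$.*

*Proof.* Convolution preserves log-concavity, and a tail sum is a convolution with the indicator of a half-line. This gives (i).

For (ii), by (3.3) it suffices to raise one parameter from $\theta$ to $\widetilde\theta$. Let $(b_j)$ be the law of the sum of the other Bernoulli variables, and let $(a_j),(\widetilde a_j)$ be the two laws being compared. Then
$$\widetilde a_{j+1}a_j-\widetilde a_ja_{j+1}=(\widetilde\theta-\theta)(b_j^2-b_{j-1}b_{j+1})\ge0.\qquad\square$$

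Part (ii) strengthens the classical stochastic monotonicity of such counts [1]. Among tests of a given $\Sigma$ based on $N(x)$, rejecting for large values is uniformly most powerful against all added spikes, whatever their number, size and direction.

### 4.2. Exact separation and normal approximation

Write $M=\mathbb EN(x)$ and $V=\operatorname{Var}N(x)=\sum_j\theta_j(1-\theta_j)$.

**Corollary 4.2.** *For all $n,p$, $\Sigma>0$ and $x>0$,*
$$\tfrac12(1-e^{-2V})\le\min_k\mathbb P(N(x)\ne k)\le2V.\tag{4.1}$$
*There is an absolute constant $C$ such that $(N(x)-M)/\sqrt V$ is within Kolmogorov distance $C/\sqrt V$ of the standard normal law, and*
$$\sup_k\Big|\mathbb P(N(x)=k)-\frac{e^{-(k-M)^2/(2V)}}{\sqrt{2\pi V}}\Big|\le\frac CV.$$
*Adding a positive semidefinite matrix of rank $r$ to $\Sigma$ changes $V$ by at most $r/4$.*

*Proof.* For $k=\#\{j:\theta_j>1/2\}$ we have $\mathbb P(N(x)\neq k)\le\sum_j\min(\theta_j,1-\theta_j)\le2V$. For every $k$,
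$$1-2\,\mathbb P(N(x)\ne k)\le|G(-1)|=\prod_j\sqrt{1-4\theta_j(1-\theta_j)}\le e^{-2V}.$$
The two normal approximations hold for every sum of independent Bernoulli variables [27]. Finally, $V=\int_0^1(1-2t)\,\#\{j:\theta_j>t\}\,dt$, and by (3.3) the count in this integral increases by a number between $0$ and $r$. $\square$

Thus, along any sequence of Gaussian models and levels, the count is asymptotically deterministic if and only if $V\to0$. Since it is integer valued, it is asymptotically normal if and only if $V\to\infty$. We do not determine the order of $V$ here.

## 5. Preliminaries

In Sections 5.1 and 5.2 we take $y=0$ and $m\ge n$. We write $N(d)$, $G_d$ and $M(d)=\mathbb EN(d)$, and we denote the rows of $X$ by $\xi_1,\dots,\xi_m\in\mathbb R^n$. The law of $N(d)$ is unchanged if $d$ is permuted or multiplied by a positive number.

### 5.1. Zero and infinite population eigenvalues

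Let $\mathcal K$ be the set of $d\in[-\infty,\infty]^m$ with at most $n$ infinite entries and at most $m-n$ zero entries. Suppose $d\in\mathcal K$ has $s$ infinite entries, of which $s_+$ equal $+\infty$. Define $N(d)$ to be $s_+$ plus the positive index of the form
$$v\mapsto\sum_{d_j\text{ finite}}d_j\langle\xi_j,v\rangle^2\quad\text{on }\{v:\langle\xi_j,v\rangle=0\text{ whenever }d_j\text{ is infinite}\}.\tag{5.1}$$
There are at least $n-s$ finite nonzero entries, so this form is almost surely nondegenerate. Moreover, $N(d)-s_+$ is distributed as the count for the *reduced model*. This model keeps only the finite nonzero entries and has $n-s$ in place of $n$. We call $d$ *trivial* if $N(d)$ is almost surely constant.

The law of $N(d)$ is smooth in the finite nonzero entries, because $|d_j|$ can be absorbed into the variance of $\xi_j$. We write $D_j=d_j\,\partial/\partial d_j$.

**Lemma 5.1.** *(i). The law of $N(d)$ is continuous on $\mathcal K$.*

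*(ii). If $d\succeq d'$ in $\mathcal K$, then $N(d')\le N(d)\le N(d')+1$ in stochastic order.*

*(iii). If $d$ is not trivial, then $D_iM(d)\ne0$ for every finite nonzero entry $d_i$.*

*Proof.* (i). Let $d^{(t)}\to d$ in $\mathcal K$. After passing to a subsequence, and to the subspace defined by the infinite entries of $d^{(t)}$, we may assume that $d^{(t)}$ is finite. Take the $s$ functionals $\langle\xi_j,\cdot\rangle$ with $d_j$ infinite as the first $s$ coordinates on $\mathbb R^n$. The upper left $s\times s$ block of the form eventually has positive index $s_+$, and its inverse tends to zero. The other blocks converge. So the Schur complement converges to (5.1), and $N(d^{(t)})\to N(d)$ almost surely.

(ii). By truncation and (i), we may assume that all entries are finite. The first inequality holds because $d\ge d'$ entrywise. The second holds because $(d_2,\dots,d_m,d_1)\le d'$ in all entries but one.

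(iii). We work in the reduced model, where nontriviality forces $m>n\ge1$. By changing all signs we may assume $d_i>0$. The matrix $Z'=\sum_{j\ne i}d_j\xi_j\xi_j^{\mathrm T}$ is almost surely invertible. Adding $d_i\xi_i\xi_i^{\mathrm T}$ raises its positive index by one exactly when
$$d_i|\xi_i|^2\tau>1,\qquad\tau=-\xi_i^{\mathrm T}(Z')^{-1}\xi_i/|\xi_i|^2.$$
Here $|\xi_i|^2$ is independent of $\tau$ and has a positive density on $(0,\infty)$. By Fatou's lemma, $D_iM>0$ unless $\tau\le0$ almost surely. In that case $Z'$ is almost surely positive definite, and $d$ is trivial. $\square$

### 5.2. Differential equations

The following system is of the type found by Muirhead for hypergeometric functions of a matrix argument [26, Section 7.5]. Such a system is used for the largest eigenvalue in [17]. We need it for every function of $N$.

**Lemma 5.2.** *Let $u(d)=\mathbb Eh(N(d))$, where $h$ is any function and $d$ has finite nonzero entries. For each $i$,*
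$$L_iu:=D_i^2u+\frac n2D_iu+\frac12\sum_{j\ne i}\frac{d_j}{d_i-d_j}(D_i-D_j)u=0.\tag{5.2}$$
*When $d_j=d_i$, the $j$th summand is understood as its limit $\frac12(D_i-D_j)^2u$.*

*Proof.* Write $h=h(N(d))$. Differentiating the Gaussian density of $|d_i|^{1/2}\xi_i$ gives
$$\mathbb E\,h|\xi_i|^2=(n+2D_i)u,\qquad\mathbb E\,h|\xi_i|^4=(n+2+2D_i)(n+2D_i)u.\tag{5.3}$$
If the local flow of a polynomial vector field $F$ on $\mathbb R^{m\times n}$ preserves $N$, then
$$\mathbb E\,h\,\langle X,F\rangle=\mathbb E\,h\operatorname{div}F.\tag{5.4}$$
To see this, multiply $F$ by a smooth cutoff and change variables along the resulting flow. Then differentiate at time zero and remove the cutoff.

First take $\dot\xi_j=\langle\xi_j,\xi_i\rangle\xi_i$ for all $j$. This flow multiplies $X$ on the right by an invertible matrix, so it preserves $N$. Then (5.4) reads
$$\mathbb E\,h|\xi_i|^4+\sum_{j\ne i}\mathbb E\,h\langle\xi_i,\xi_j\rangle^2=(m+n+1)\,\mathbb E\,h|\xi_i|^2.\tag{5.5}$$
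Next fix $j\ne i$, and take $\dot\xi_i=d_j\langle\xi_i,\xi_j\rangle\xi_j$ and $\dot\xi_j=-d_i\langle\xi_i,\xi_j\rangle\xi_i$. This flow preserves $Z$, so
$$(d_i-d_j)\,\mathbb E\,h\langle\xi_i,\xi_j\rangle^2=\mathbb E\,h\,(d_i|\xi_i|^2-d_j|\xi_j|^2).$$
For $d_i\ne d_j$, (5.3) turns this into
$$\mathbb E\,h\langle\xi_i,\xi_j\rangle^2=(n+2D_i)u+\frac{2d_j}{d_i-d_j}(D_i-D_j)u.$$
Substituting in (5.5) gives $4L_iu=0$. The case of equal entries follows because $u$ is smooth and symmetric. $\square$

### 5.3. Three classical integrals

The first is the Laplace transform of the positive definite cone [26, Section 2.1]. For a complex symmetric $k\times k$ matrix $H$ with $\operatorname{Re}H>0$, and $a>(k-1)/2$,
$$\int_{Y>0}e^{-\operatorname{Tr}HY}(\det Y)^{a-(k+1)/2}\,dY=\Gamma_k(a)(\det H)^{-a},\tag{5.6}$$
where $\Gamma_k$ is the multivariate gamma function.

The second is Selberg's integral in Cauchy form [14]. Let $\Delta$ denote the Vandermonde product. For $a+b>k$,
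$$\int_{t_1<\cdots<t_k}|\Delta(t)|\prod_{l=1}^k\big(\tfrac12+\mathrm it_l\big)^{-a}\big(\tfrac12-\mathrm it_l\big)^{-b}\frac{dt_l}{2\pi}
=\prod_{j=0}^{k-1}\frac{\Gamma(a+b-\frac{k+j+1}2)\,\Gamma(\frac{j+1}2)}{\sqrt\pi\,\Gamma(a-\frac j2)\,\Gamma(b-\frac j2)}.\tag{5.7}$$

The third is de Bruijn's formula [5], written in the exterior algebra of $\mathbb C^n$. Let $\psi$ be an integrable $\mathbb C^n$-valued function on an oriented curve, and let $\mathcal I_k$ be the integral of $\psi(z_1)\wedge\cdots\wedge\psi(z_k)$ over $z_1\prec\cdots\prec z_k$. Then
$$\mathcal I_{2j}=\mathcal I_2^{\,j}/j!,\qquad\mathcal I_{2j+1}=\mathcal I_1\wedge\mathcal I_2^{\,j}/j!.\tag{5.8}$$
We identify a skew-symmetric matrix $B$ with $\sum_{a<b}B_{ab}\,e_a\wedge e_b$. Then $\operatorname{Pf}B$ is the top coefficient of $\exp B$, that is, the coefficient of $e_1\wedge\cdots\wedge e_n$.

## 6. Proof of Theorem 3.1

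### 6.1. A maximum principle for interlacing populations

We keep $y=0$ and $m\ge n$. As in the work of Karlin and McGregor [22], we consider an antisymmetric product of two solutions of the same equations.

**Proposition 6.1.** *If $d\succeq d'$ in $\mathcal K$ and $\operatorname{Im}\zeta>0$, then*
$$W(d,d'):=\operatorname{Im}\big(G_d(\zeta)\,\overline{G_{d'}(\zeta)}\big)\ge0.$$

*Proof.* Suppose first that $d$ or $d'$ is trivial. By Lemma 5.1(ii), the ratio $G_d/G_{d'}$ is then $1-q+q\zeta$ or $\zeta/(q+(1-q)\zeta)$ for some $q\in[0,1]$, so $W\ge0$. This covers the case $m=n$, and we assume $m>n$ from now on.

For $\varepsilon>0$ put
$$T(d,d')=W(d,d')-\varepsilon M(d)^2-\varepsilon M(d')^2.$$
We show that $T$ attains its infimum over interlacing pairs, and that $W\ge0$ at a minimizer. It follows that $W\ge-2\varepsilon n^2$ for all interlacing pairs, and we let $\varepsilon\to0$.

*Step 1: existence of a minimizer.* The function $T$ is continuous by Lemma 5.1(i). Interlacing pairs with finite nonzero entries are dense among all interlacing pairs, by truncation and a small translation.

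For such a pair, let $|d|_{(j)}$ be the $j$th largest absolute value of the entries of $d$. By (2.2), the numbers of entries of $d$ and of $d'$ outside any interval $(-t,t)$ differ by at most one. Hence
$$\max\big(|d|_{(n+1)},|d'|_{(n+1)}\big)\le\min\big(|d|_{(n)},|d'|_{(n)}\big).$$
A common rescaling, which does not change $T$, puts the number $1$ between the two sides. The closure of the set of pairs so normalized is a compact subset of $\mathcal K\times\mathcal K$. So a minimizer $(d,d')$ exists.

We may assume that neither $d$ nor $d'$ is trivial. Let $L_i$ and $L_i'$ be the operators (5.2) of their reduced models. They annihilate $W$, and $L_i(M^2)=2(D_iM)^2$. By Lemma 5.1(iii),
$$L_iT<0,\qquad L_i'T<0\tag{6.1}$$
for all finite nonzero entries of $d$ and of $d'$ respectively.

*Step 2: necessary conditions.* Divide the sequence (2.2) into *blocks* of equal values. Call a block odd or even according to its length. Let $e(t)$ be the number of terms of (2.2) that exceed $t$. The block at $t$ begins with an entry of $d$ exactly when $e(t)$ is even.

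Consider a block at a finite nonzero value. We may slightly raise its first term, lower its last term, or translate the whole block in either direction, without violating (2.2). By symmetry, the first derivative of $T$ is the same for all entries of $d$ in the block, and likewise for $d'$.

Suppose the block is odd. Its first and last terms belong to the same vector, say $d$. The first two moves show that the derivatives in its entries of $d$ vanish. Translation then shows that the derivatives in its entries of $d'$, if any, also vanish. Second order conditions in the variables $\log|d_j|$ now give
$$D_i^2T\ge0,\qquad(D_i-D_j)^2T\ge0\tag{6.2}$$
for distinct indices $i,j$ of $d$ in the block. For the first inequality we raise the first term. For the second we raise the first term and lower the last by the same logarithmic amount.

Suppose the block is even, with value $t$ and length $2\nu_t$. Let $g_t$ be the common value of $\partial T/\partial d_j$ in it. By translation, the common value of $\partial T/\partial d_j'$ is $-g_t$. Raising the first term gives
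$$(-1)^{e(t)}g_t\ge0.\tag{6.3}$$

*Step 3: combining the equations.* Summing over the finite nonzero even blocks, define
$$R(z)=\sum_t\frac{\nu_t\,t^2g_t}{t-z}.$$
Consider a finite nonzero odd block at $z$. If it begins with $d_i$, then (5.2) and Step 2 give $L_iT\ge R(z)/2$. If it begins with $d_i'$, they give $L_i'T\ge-R(z)/2$. By (6.1), in both cases
$$(-1)^{e(z)}R(z)<0.\tag{6.4}$$
Since $T$ is invariant under rescaling $d$ alone, we also have $R(0)=\sum_jD_jT=0$.

Let $z_1,\dots,z_\ell$ be the values of all finite odd blocks, including $0$ if there is an odd block at $0$. Suppose $\ell\ge1$, and put $\Pi(z)=\pm\prod_a(z-z_a)$. We take the minus sign exactly when there is an odd block at $+\infty$. Then $\Pi(t)$ has the sign $(-1)^{e(t)}$ at each finite even block, and $\Pi'(z_a)$ has the sign $(-1)^{e(z_a)}$. The partial fraction expansion of $1/\Pi$ gives
$$\sum_{a=1}^\ell\frac{R(z_a)}{\Pi'(z_a)}=\sum_t\frac{\nu_t\,t^2g_t}{\Pi(t)}.$$
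Every term on the right is nonnegative by (6.3). Every term on the left is nonpositive, and it is negative when $z_a\ne0$. Therefore $\ell=1$, $z_1=0$, and all $g_t$ vanish.

*Step 4: the remaining cases.* In the case just reached, all first derivatives of $T$ in the finite nonzero entries vanish. Since $d$ is not trivial, there is a finite nonzero block, and it is even. Moving its first and last terms separately gives $D_i^2T\ge0$ and $(D'_{a})^2T\ge0$ for its entries $d_i$ and $d'_a$.

If its length is at least four, raise its first two terms and lower its last two by the same logarithmic amount. The mixed derivative $(D_i-D_j)(D_a'-D_b')T$ vanishes by symmetry, so
$$(D_i-D_j)^2T+(D_a'-D_b')^2T\ge0$$
for entries $d_i,d_j,d_a',d_b'$ of the block with $i\ne j$ and $a\ne b$. The block contains equally many entries of $d$ and $d'$. Hence $L_iT+L_a'T\ge0$, which contradicts (6.1).

So $\ell=0$, and $d,d'$ have the same finite entries. The numbers of terms of (2.2) equal to $+\infty$ and to $-\infty$ then have the same parity. If both are even, then $d=d'$ and $W=0$. If both are odd, then $G_d=\zeta G_{d'}$ and $W=|G_{d'}(\zeta)|^2\operatorname{Im}\zeta\ge0$. $\square$

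### 6.2. Completion of the proof

*Proof of Theorem 3.1.* First let $y=0$ and $d\succeq d'$. By Proposition 6.1, the nonzero rational function $G_d/G_{d'}$ has nonnegative imaginary part in the upper half-plane. By the open mapping theorem it has neither zeros nor poles there. So $G_d$ and $G_{d'}$ have the same nonreal zeros.

Lowering one entry of a vector produces an interlacing pair. After at most $m$ such steps we reach a vector with negative entries, for which $G=1$. Hence $G_d$ has only real zeros. Its coefficients are nonnegative, its degree is at most $n$, and $G_d(1)=1$. This gives (3.1), with unique ordered parameters.

For (3.2), consider
$$\sum_j\arg(1-\theta_j+\theta_j\zeta)-\sum_j\arg(1-\theta_j'+\theta_j'\zeta).$$
This function is continuous in the upper half-plane, tends to $0$ as $\zeta\to1$, and has nonnegative sine. So it takes values in $[0,\pi]$. Let $\zeta\to-(1-t)/t$, where $t\in(0,1)$ differs from all the parameters. We obtain
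$$0\le\#\{j:\theta_j>t\}-\#\{j:\theta_j'>t\}\le1,$$
which is (3.2).

Now let $y>0$. Append $\ell$ entries equal to $-y/\ell$ to both $d$ and $d'$, and replace $y$ by $0$. This preserves interlacing. As $\ell\to\infty$, the resulting matrix converges almost surely to the invertible matrix $Z$, by the law of large numbers. The generating functions therefore converge. Along a subsequence the parameters converge as well, and (3.1) and (3.2) pass to the limit. $\square$

*Proof of Corollary 3.2.* Applying (3.2) $r$ times gives (3.3). Raising $x$ has the same effect as scaling $\Sigma$ down, so each $\theta_j(x)$ is nonincreasing. It is continuous, because the law of $N(x)$ is continuous in $x$ and determines the parameters.

For $j>n\wedge p$ we have $\theta_j=0$. For $j\le n\wedge p$, the function $\theta_j(x)$ tends to $1$ as $x\to0$ and to $0$ as $x\to\infty$. Choose independent $\eta_j$ with these survival functions. Then $\#\{j:\eta_j>x\}$ has the law of $N(x)$ for every $x>0$, which proves the claim. $\square$

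## 7. Proofs of Theorems 3.3 and 3.4

### 7.1. An integral representation of the signature

Let $\mathbb S_n$ be the space of real symmetric $n\times n$ matrices, and let $\mathcal O_k$ be the set of invertible ones with exactly $k$ positive eigenvalues. Put $a=(n+1)/2$. For $\chi\in C_c^\infty(\mathbb S_n)$, let $\widehat\chi(H)=\int e^{\operatorname{Tr}HY}\chi(Y)\,dY$. Define
$$\Lambda_k(\chi)=\int_{SO(n)}\iint\widehat\chi\big(O(H_1\oplus H_2)O^{\mathrm T}\big)\,\frac{\det(H_1\otimes I-I\otimes H_2)}{(\det H_1)^{a}\det(-H_2)^{a}}\,dH_1\,dH_2\,dO,\tag{7.1}$$
where $H_1\in\gamma I+\mathrm i\mathbb S_k$ and $H_2\in-\gamma I+\mathrm i\mathbb S_{n-k}$. Powers of determinants are products of principal powers of the eigenvalues, and $dO$ is the Haar probability measure. We normalize the Lebesgue measures $dH_1,dH_2$ so that, for invariant functions, they become $|\Delta(t)|\prod dt_l/(2\pi)$ on the ordered imaginary parts of the eigenvalues. Since $\widehat\chi$ decays rapidly in $\operatorname{Im}H$, formula (7.1) defines a distribution.

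**Lemma 7.1.** *There is a constant $\kappa_{n,k}$ such that $\Lambda_k(\chi)=\kappa_{n,k}\int_{\mathcal O_k}\chi$. It does not depend on $\gamma>0$.*

*Proof.* *Step 1: invariance.* Consider the oriented manifold without boundary
$$\mathcal M=SO(n)\times_{SO(k)\times SO(n-k)}(\mathbb S_k\times\mathbb S_{n-k}).$$
Map it into the invertible complex symmetric matrices by $H=O(H_1\oplus H_2)O^{\mathrm T}$. An infinitesimal rotation with off-diagonal block $U$ changes the off-diagonal block of $H_1\oplus H_2$ by $UH_2-H_1U$. So the Jacobian of this map is a constant multiple of $\det(H_1\otimes I-I\otimes H_2)$.

Up to a constant, $\Lambda_k(\chi)$ is therefore the integral over $\mathcal M$ of the pullback of $\widehat\chi\,\omega$, where
$$\omega=(\det H)^{-(n+1)/2}\bigwedge_{i\le j}dH_{ij}.$$
The denominator in (7.1) specifies a continuous branch of $\omega$ on $\mathcal M$, again up to a constant.

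The holomorphic form $\omega$ has top degree. It is invariant under the vector fields $F(H)=EH+HE^{\mathrm T}$, with $E$ real, because $H\mapsto gHg^{\mathrm T}$ has Jacobian $(\det g)^{n+1}$. Hence $(F\widehat\chi)\,\omega=d(\widehat\chi\,\iota_F\omega)$. By Stokes' theorem and rapid decay, this form integrates to zero over $\mathcal M$.

Now $\widehat\chi(gHg^{\mathrm T})$ is the transform of the image of the measure $\chi\,dY$ under $Y\mapsto g^{\mathrm T}Yg$. Thus $\Lambda_k$, viewed as a generalized function, is invariant under these maps for $\det g>0$. The sets $\mathcal O_j$ are open orbits, so $\Lambda_k$ is constant on each of them.

*Step 2: support.* Fix $O$, and let $\chi_O(Y_1,Y_2)$ be the marginal of $\chi$ in the two diagonal blocks of $O^{\mathrm T}YO$. The polynomial numerator in (7.1) acts on $\chi_O$ as a differential operator $P$ with constant coefficients. By (5.6) and Parseval's identity, the inner integral in (7.1) is a constant multiple of
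$$\int_{Y_1>0,\;Y_2<0}(P\chi_O)(Y_1,Y_2)\,(\det Y_1)^{(n-k)/2}\det(-Y_2)^{k/2}\,dY_1\,dY_2.$$
This does not depend on $\gamma$. Any matrix with $Y_1>0$ and $Y_2<0$ lies in $\mathcal O_k$. So $\Lambda_k$ vanishes on $\mathcal O_j$ for $j\ne k$.

*Step 3: no boundary term.* Let $\kappa_{n,k}$ be the value of $\Lambda_k$ on $\mathcal O_k$. The generalized function $\Lambda_k-\kappa_{n,k}\mathbf 1_{\mathcal O_k}$ is invariant and supported on singular matrices. Suppose it is nonzero, and let $r<n$ be the largest rank in its support. By invariance, the support meets the open set with coordinates
$$Y=\begin{pmatrix}A&AU\\U^{\mathrm T}A&U^{\mathrm T}AU+C\end{pmatrix},\qquad A\in\mathbb S_r\text{ invertible}.$$
There the support lies in $\{C=0\}$.

The group contains all translations of $U$, so the generalized function does not depend on $U$. The group also contains the maps $(A,U,C)\mapsto(A,tU,t^2C)$ for $t>0$. After testing in $A$, we obtain a distribution in $C$ that is supported at the origin and homogeneous of degree zero. All derivatives of the delta function have negative degree, so this distribution vanishes. This is a contradiction. $\square$

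### 7.2. Proof of Theorem 3.3

Let $\psi$ stand for $\psi^\pm$ on $\Gamma_\pm$, and define
$$\mathcal J_k=\mathrm i^{-\binom k2-\binom{n-k}2}\int\det\big(\psi(z_1),\dots,\psi(z_n)\big)\prod_{l=1}^n\frac{dz_l}{2\pi\mathrm i}.\tag{7.2}$$
The integral is over $z_1\prec\cdots\prec z_{n-k}$ on $\Gamma_-$ and $z_{n-k+1}\prec\cdots\prec z_n$ on $\Gamma_+$.

*Step 1: $\mathcal J_k=\kappa_{n,k}\,\mathbb P(N=k)$.* Let $U$ be an independent GOE matrix with $\mathbb Ee^{\operatorname{Tr}HU}=e^{\operatorname{Tr}H^2}$, and let $\chi$ be the density of $Z/2+\sqrt\varepsilon\,U$. Since $\gamma\max_j|d_j|<1$, the functions $e^{\operatorname{Tr}HY}\chi(Y)$ with $H$ real and $\|H\|\le\gamma$ form a bounded set in the Schwartz space. By a cutoff argument, Lemma 7.1 applies to $\chi$.

The density $\chi$ is orthogonally invariant, and the diagonal entries of $Z/2+\sqrt\varepsilon\,U$ are independent. So, if $H$ is as in (7.1) with eigenvalues $z_l$,
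$$\widehat\chi(H)=\prod_l\phi(z_l)e^{\varepsilon z_l^2}.$$
The numerator in (7.1) and the two factors $|\Delta(t)|$ multiply to $\mathrm i^{-\binom k2-\binom{n-k}2}\Delta(z_1,\dots,z_n)$. Thus $\Lambda_k(\chi)$ is the integral (7.2) on the lines $\operatorname{Re}z=\pm\gamma$, with extra factors $e^{\varepsilon z_l^2}$.

Iterated integrals of holomorphic functions of one variable are invariant under deformation of the path. The Gaussian factors decay between the lines and $\Gamma_\pm$, so we may move the lines to $\Gamma_\pm$. Now let $\varepsilon\to0$. The integral converges by dominated convergence, and the probability converges because $Z$ is almost surely invertible.

*Step 2: $\kappa_{n,k}=1/c_n$.* Take $m=k$, $d=(1,\dots,1)$, $y=2\delta$ and $\gamma=1/2$. Then $\phi(z)=e^{-\delta z}(1-z)^{-k/2}$, and $\mathbb P(N=k)\to1$ as $\delta\to0$.

Deform $\Gamma_-$ to $\delta^{-1}\Gamma_-$, and write its variables as $s/\delta$. The total power of $\delta$ for each such variable is
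$$-k+\frac k2+\frac{n+1}2-1-\frac{n-k-1}2=0.$$
The factors coupling the two contours become $\delta z-s$. On $\Gamma_+$, any fixed polynomial in $\delta z$ times $e^{-\delta z}$ is bounded uniformly in $\delta$. What remains is $O(|z|^{(k-n-3)/2})$ in each variable on $\Gamma_+$, and it decays exponentially in each $s$. So dominated convergence applies, and the limit factorizes.

The variables $s$ have the limiting weight $e^{-s}(-s)^{-(n-k+1)/2}$. By Step 1 for the deterministic matrix $-2I_{n-k}$, they contribute $\kappa_{n-k,0}$, where $\kappa_{0,0}=1$. After straightening $\Gamma_+$, the other variables contribute (5.7) with $a=(n+1)/2$ and $b=k/2$. That product telescopes, and we obtain
$$\kappa_{n,k}=\pi^{-k/2}\,\frac{\Gamma(\frac{n-k+1}2)}{\Gamma(\frac{n+1}2)}\;\kappa_{n-k,0}.$$
The case $k=n$ gives $\kappa_{n,n}=1/c_n$. The symmetry $Y\mapsto-Y$ gives $\kappa_{n,0}=\kappa_{n,n}$. Substituting back yields $\kappa_{n,k}=1/c_n$ for every $k$.

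*Step 3: summation.* We have $\mathrm i^{\binom{2j}2}=\mathrm i^j$ and $\mathrm i^{\binom{2j+1}2}=(-\mathrm i)^j$. By (5.8), $\mathcal J_k$ is therefore the top coefficient of $E^-_{n-k}\wedge E^+_k$, where
$$E^\pm_{2j}=\frac{(B^\pm)^j}{j!},\qquad E^\pm_{2j+1}=v^\pm\wedge\frac{(-B^\pm)^j}{j!}.$$
For even $n$, it follows that $\sum_k\zeta^k\mathcal J_k$ is the top coefficient of
$$(1-\epsilon_n\zeta\,v^-\wedge v^+)\wedge\exp(B^-+\zeta^2B^+).$$
Since $(v^-\wedge v^+)^2=0$, this gives (3.4). For odd $n$, the sum is the top coefficient of
$$(\epsilon_nv^-+\zeta v^+)\wedge\exp(B^--\zeta^2B^+),$$
which gives (3.5). $\square$

### 7.3. Proof of Theorem 3.4

Let $\Omega_\zeta$ be the matrix in (3.4). We show that $\Omega_1$ is a residue at the origin, and then invert it explicitly.

*Step 1: the matrix $\Omega_1$.* Since $n$ is even, the expansion of $\psi^+$ at $0$ contains only half-integer powers. Let $\Psi$ be its termwise primitive, continued analytically to the region between $\Gamma_-$ and $\Gamma_+$, cut along the negative axis. Let $\Psi_\uparrow$ and $\Psi_\downarrow$ be its limits at the upper and lower ends of this region.

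In the upper and lower half-planes we have $\psi^-=\epsilon_n\mathrm i\,\psi^+$ and $\psi^-=-\epsilon_n\mathrm i\,\psi^+$ respectively. The same multiples of $\Psi$ join to form a primitive of $\psi^-$ along $\Gamma_-$. Hence
$$2\pi\mathrm i\,v^+=\Psi_\uparrow-\Psi_\downarrow,\qquad2\pi\mathrm i\,v^-=\epsilon_n\mathrm i\,(\Psi_\uparrow+\Psi_\downarrow),$$
$$(2\pi\mathrm i)^2\,\mathrm iB^\pm=\pm\int_{\Gamma_\pm}\Psi\wedge\psi^+\,dz-\Psi_\downarrow\wedge\Psi_\uparrow.$$
The multiples of $\Psi_\downarrow\wedge\Psi_\uparrow$ cancel in $\Omega_1$. The function $\Psi\wedge\psi^+$ is single valued between the contours, and its only singularity there is a pole at $0$. Therefore
$$\Omega_1=-\frac1{2\pi}\operatorname{Res}_0\,\Psi\wedge\psi^+=-\frac1\pi\operatorname{Res}_0\,\Psi(\psi^+)^{\mathrm T}.\tag{7.3}$$

*Step 2: inversion.* Consider the spaces of formal series
$$\mathcal F=\beta^{-(n+1)/2}\,\mathbb C[[\beta]],\qquad\mathcal F_0=\beta^{(n-1)/2}\,\mathbb C[[\beta]].$$
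The skew form $(g,h)\mapsto-\pi^{-1}\operatorname{Res}_0\big(h\int g\big)$ on $\mathcal F$ vanishes if one argument lies in $\mathcal F_0$. The entries of $\psi^+$ form a basis of $\mathcal F/\mathcal F_0$, and by (7.3) the form has the matrix $\Omega_1$ in this basis. For $g\in\mathcal F$, let $Pg$ be the linear combination of the entries of $\psi^+$ that is congruent to $g$.

For $z\in\Gamma_+$, put
$$F_z(\beta)=\frac{w(z)}{\beta^{(n-1)/2}\phi(\beta)\,(z-\beta)}.$$
Then $\operatorname{Res}_0F_zg=(Pg)(z)$, as one checks on the basis and on $\mathcal F_0$. The $\beta$-derivative $F_z'$ lies in $\mathcal F$. If $PF_z'=b^{\mathrm T}\psi^+$, then pairing $F_z'$ with the basis gives $b^{\mathrm T}\Omega_1=-\psi^+(z)^{\mathrm T}/\pi$. Hence, for $z,z'\in\Gamma_+$,
$$\psi(z)^{\mathrm T}\Omega_1^{-1}\psi(z')=-\pi\operatorname{Res}_0F_z'F_{z'}=-\frac\pi2\operatorname{Res}_0\big(F_z'F_{z'}-F_zF_{z'}'\big)=K(z,z').\tag{7.4}$$
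On both contours, $\psi(z)=w(z)z^{-n}(1,\dots,z^{n-1})^{\mathrm T}$. After division by $w(z)w(z')$, the two ends of (7.4) are thus rational functions. So their equality holds on all of $\Gamma_-\cup\Gamma_+$. In particular, $K$ has rank at most $n$.

*Step 3: the determinant.* By the definition of $J_\zeta$,
$$\Omega_\zeta-\Omega_1=\iint\psi(z)J_\zeta(z,z')\psi(z')^{\mathrm T}\frac{dz}{2\pi\mathrm i}\frac{dz'}{2\pi\mathrm i}.$$
Theorem 3.3 and $G(1)=1$ give $G(\zeta)^2=\det\Omega_\zeta/\det\Omega_1$. By (7.4) and the identity $\det(I+AB)=\det(I+BA)$, this ratio equals $\det(I+KJ_\zeta)$. $\square$
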